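# Sharp reduction bounds for the truncated conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan proved that the truncated conjugate gradient step obtains at least half of the optimal reduction of a strictly convex quadratic over a ball. We find the best constant that can replace $1/2$ when the Hessian is positive definite with condition number at most $\kappa$. This constant is given by a one-variable formula, is attained in dimension two, and exceeds $(1+\kappa^{-1/2})/2$ for $\kappa>1$. We also study the worst case among runs in which at least $k$ CG steps stay in the ball. As $\kappa/k^2\to\infty$, uniformly in $k\ge1$, its excess over $1/2$ is asymptotic to $\frac12\sqrt{G/\kappa}$, where $G=2k\coth\big(\log(\kappa/k^2)/(8k)\big)-1$. The results assume exact arithmetic and a zero residual tolerance.

**Key words.** trust region – conjugate gradient – condition number – worst-case analysis

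## 1. Introduction

A trust region method for minimizing a smooth function on $\mathbb R^n$ obtains its trial steps from the subproblem

$$\min_{d\in\mathbb R^n}\ \phi(d)=g^Td+\tfrac12d^TBd\qquad\text{subject to}\quad\|d\|\le\Delta. \tag{1}$$

Here $g\ne0$ is the current gradient, $B$ is a symmetric model Hessian, $\Delta>0$, and the norm is Euclidean. We use the standard characterization of the solutions (see Moré and Sorensen [7]).

**Lemma 1.** *A feasible vector $d^*$ solves (1) exactly when some $\lambda\ge0$ satisfies*

$$(B+\lambda I)d^*=-g,\qquad B+\lambda I\succeq0,\qquad\lambda(\Delta-\|d^*\|)=0. \tag{2}$$

The quality of a step $s$ is measured by its predicted reduction $\mathrm{Pred}(s)=\phi(0)-\phi(s)$. The convergence theory of Powell [8] does not require this reduction to be maximal, and large problems are commonly treated by the truncated conjugate gradient (CG) method of Toint [11] and Steihaug [10]. For positive definite $B$, Yuan [13] showed that this method loses at most half of the maximal reduction.

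Our purpose is to determine the exact worst-case loss for positive definite matrices of condition number at most $\kappa$. We also determine, asymptotically as $\kappa/k^2\to\infty$, how the loss changes once $k$ steps have been completed inside the ball.

## 2. The truncated CG method and its reduction bounds

Starting from $x_0=0$, $g_0=g$ and $p_0=-g$, the CG recurrences are

$$\begin{gathered}x_{i+1}=x_i+\alpha_ip_i,\qquad g_{i+1}=g_i+\alpha_iBp_i,\qquad p_{i+1}=-g_{i+1}+\beta_ip_i,\\ \alpha_i=\|g_i\|^2/p_i^TBp_i,\qquad\beta_i=\|g_{i+1}\|^2/\|g_i\|^2.\end{gathered} \tag{3}$$

The following facts are classical [6] and hold as long as the recurrences are defined. The gradients $g_i=g+Bx_i$ are mutually orthogonal, and the directions $p_i$ are $B$-conjugate. The iterate $x_i$ lies in $\mathrm{span}\{g,\dots,B^{i-1}g\}$, and $g_i$ is orthogonal to this space. If $g_i\ne0$, then (see [13, Lemma 2])

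$$p_i=-\|g_i\|^2\sum_{j\le i}\frac{g_j}{\|g_j\|^2},\qquad\text{so that}\quad g^Tp_i=-\|g_i\|^2. \tag{4}$$

In particular $x_i^Tp_i\ge0$, and $\|x_i+\alpha p_i\|$ increases strictly for $\alpha\ge0$, as observed in [10].

**Algorithm 1** (Truncated CG). Start with $i=0$.

*Step 1.* If $g_i=0$, return $x^*=x_i$.

*Step 2.* If $p_i^TBp_i>0$ and $\|x_i+\alpha_ip_i\|\le\Delta$, take the full step (3), increase $i$ by one and go to Step 1.

*Step 3.* Otherwise return $x^*=x_i+\alpha^*p_i$, where $\alpha^*\ge0$ is determined by $\|x^*\|=\Delta$.

We write $K$ for the number of full steps, and call the run *truncated* if it ends in Step 3. A CG step that lands exactly on the sphere counts as full. This convention does not affect $x^*$.

For positive definite $B$, Tseng obtained the fraction $1/3$ of the optimal reduction, as reported in [13]. Yuan [13, Theorem 2] proved

$$\mathrm{Pred}(x^*)\ge\tfrac12\,\mathrm{Pred}(d^*); \tag{5}$$

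see also [2, Section 7.5]. This is the bound quoted in recent work [9, 12], and we know of no refinement of it. Condition number estimates are available [1] for the Lanczos method of Gould, Lucidi, Roma and Toint [5], but that method keeps optimizing after the boundary has been met. Wei, Zhu and Xia [12] found the sharp fraction $0.839\ldots$ for a different method, projected gradient descent with a fixed step.

For $\kappa>1$ define

$$C(\kappa)=\max_{1/\kappa\le r\le1}\{2\psi(r)-r\},\qquad\psi(r)=\frac{\sqrt{(\kappa-r)(\kappa-1/r)}}{\kappa-1}. \tag{6}$$

Our first main result (Theorem 1) is that, if $B$ is positive definite with condition number at most $\kappa$, then

$$\frac{\mathrm{Pred}(x^*)}{\mathrm{Pred}(d^*)}\ \ge\ \frac1{C(\kappa)}\ \ge\ \frac12+\frac1{2\sqrt{\kappa-1+1/\kappa}}, \tag{7}$$

and that the first inequality is attained for every $\kappa>1$. For $\kappa=2,10,100$ the sharp constant is about $0.910$, $0.669$, $0.551$.

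Next, for $k\ge1$, let $\rho_k(\kappa)$ be the infimum of $\mathrm{Pred}(x^*)/\mathrm{Pred}(d^*)$ over all problems (1), of any dimension, in which $B$ is positive definite with condition number at most $\kappa$ and $K\ge k$. The Chebyshev estimate for CG gives

$$\rho_k(\kappa)\ge\tanh^2\Big(k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),$$

which is weaker than (5) when $k/\sqrt\kappa$ is small. Our second main result (Theorem 2) covers this range. For $\kappa>k^2$ put

$$\Lambda=\frac14\log\frac{\kappa}{k^2},\qquad G=2k\coth\frac{\Lambda}{2k}-1,\qquad\varepsilon=\sqrt{G/\kappa}. \tag{8}$$

Then, uniformly in $k\ge1$,

$$\rho_k(\kappa)=\tfrac12+\big(\tfrac12+o(1)\big)\varepsilon\qquad\text{as }\kappa/k^2\to\infty. \tag{9}$$

The formula contains two regimes. As $\kappa\to\infty$,

$$\rho_k(\kappa)-\frac12\ \sim\ \begin{cases}\dfrac12\sqrt{\dfrac{2k-1}{\kappa}}&\text{if }k=o(\log\kappa),\\[3mm]\dfrac{2k}{\sqrt{\kappa\log(\kappa/k^2)}}&\text{if }\log\kappa=o(k)\text{ and }k=o(\sqrt\kappa).\end{cases} \tag{10}$$

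## 3. The two solutions in the gradient basis

In this section $B$ is any symmetric matrix unless stated otherwise. Following Yuan [13], we compare $x^*$ and $d^*$ through their components along the gradients $g_i$. Gerth and Soodhalter [4] use the same basis to compare CG with Tikhonov regularization. Set $m_i=\|g_i\|^{-2}$ whenever $g_i\ne0$, and

$$t_j=\sum_{i<j}\alpha_i\|g_i\|^2\quad(0\le j\le K),\qquad T=-g^Tx^*,\qquad X=x^{*T}Bx^*. \tag{11}$$

The numbers $m_i$ and $t_i$ are the masses and positions in the classical description of a tridiagonal matrix as a Stieltjes string [3], although we need no result from that theory.

**Lemma 2.** *We have $x_j^TBx_j=t_j$ for $j\le K$. Moreover $T>0$, $T\ge t_K$, $X\le T$, and*

$$2\,\mathrm{Pred}(x^*)=2T-X\ge T. \tag{12}$$

*If the run is not truncated, then $T=t_K$. If it is truncated, then*

$$x^*=-\sum_{j\le K}m_j(T-t_j)g_j,\qquad\Delta^2=\sum_{j\le K}m_j(T-t_j)^2. \tag{13}$$

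*Proof.* Put $\alpha^*=0$ if the run is not truncated, so that $x^*=\sum_{i<K}\alpha_ip_i+\alpha^*p_K$ in both cases. Conjugacy and (4) give $x_j^TBx_j=t_j$ and

$$T=t_K+\alpha^*\|g_K\|^2,\qquad X=t_K+(\alpha^*)^2p_K^TBp_K.$$

We have $T>0$, because $\alpha^*>0$ if $K=0$. In a truncated run either $p_K^TBp_K\le0$ or $\alpha^*<\alpha_K$. Hence $X\le T$ in all cases, which gives (12). Substituting (4) into the expression for $x^*$ gives (13). □

Our analysis of $d^*$ rests on the following identity.

**Lemma 3.** *Let $\lambda\ge0$, $B+\lambda I\succeq0$ and $(B+\lambda I)d=-g$. Put $y_j=-g_j^Td$. Then for $0\le j\le K$ we have $y_j\ge0$ and*

$$y_j=y_0-t_j+Z_j,\qquad Z_j=\lambda\sum_{i<j}m_iy_i(t_j-t_i)\ge0. \tag{14}$$

*Proof.* Write $g_j=R_j(B)g$ and $p_j=-P_j(B)g$, where $R_0=P_0=1$ and

$$R_{j+1}(z)=R_j(z)-\alpha_jzP_j(z),\qquad P_{j+1}=R_{j+1}+\beta_jP_j.$$

By induction, $R_j(-\lambda)$ and $P_j(-\lambda)$ are positive for $j\le K$. There is a polynomial $Q$ of degree less than $j$ with $R_j(z)=R_j(-\lambda)+(z+\lambda)Q(z)$. The vector

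$$w=R_j(B)d=R_j(-\lambda)d-Q(B)g$$

satisfies $(B+\lambda I)w=-g_j$. Since $g_j$ is orthogonal to $Q(B)g$,

$$0\le w^T(B+\lambda I)w=R_j(-\lambda)\,y_j.$$

Thus $y_j\ge0$. For $l<K$, (3) and (4) give

$$y_{l+1}-y_l=\alpha_lp_l^T(g+\lambda d)=(t_{l+1}-t_l)\Big(-1+\lambda\sum_{i\le l}m_iy_i\Big).$$

Summing over $l<j$ proves (14). □

From now on $\lambda$, $y_j$ and $Z_j$ refer to a solution $d^*$ of (1). We write $a=y_0=-g^Td^*$ and $E=d^{*T}Bd^*$. By (2),

$$a=E+\lambda\Delta^2,\qquad2\,\mathrm{Pred}(d^*)=2a-E. \tag{15}$$

In a truncated run, Bessel's inequality gives

$$\sum_{j\le K}m_j(g_j^Td)^2\le\|d\|^2\qquad\text{for every }d\in\mathbb R^n. \tag{16}$$

**Corollary 1.** *We have $a\le T$. If the run is truncated, then $\|d^*\|=\Delta$.*

*Proof.* If the run is not truncated, then $0=y_K\ge a-t_K=a-T$. Suppose that it is truncated. If $a>T$, then $y_j>T-t_j\ge0$ for all $j$, and (13) and (16) give $\|d^*\|>\Delta$. Hence $a\le T$.

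The second assertion follows from (2) if $\lambda>0$. If $\lambda=0$, then $a=2\,\mathrm{Pred}(d^*)\ge T$ by (12). So $y_j\ge T-t_j$, and therefore $\|d^*\|\ge\Delta$. □

For positive definite $B$, the inequalities $a\le T$ and (12) are the two ingredients of Yuan's proof of (5). Before using the terms $Z_j$, we record two extensions of (5) that follow at once.

**Corollary 2.** *(i) For every symmetric $B$,*

$$\mathrm{Pred}(d^*)\le2\,\mathrm{Pred}(x^*)+\tfrac12\max\{0,-\lambda_{\min}(B)\}\,\Delta^2.$$

*(ii) If $B$ is positive definite and $\theta=\Delta/\|B^{-1}g\|<1$, then*

$$\mathrm{Pred}(d^*)\le(2-\theta)\,\mathrm{Pred}(x^*).$$

*For each $\theta\in(0,1)$ the factor $2-\theta$ is the smallest possible.*

*Proof.* Part (i) follows from (12), (15) and $a\le T$.

In (ii) the run is truncated. Let $\ell=g^TB^{-1}g$, so that $T\le2\,\mathrm{Pred}(x^*)\le\ell$. Lemma 3, applied to $-B^{-1}g$ with zero shift, gives $g_j^TB^{-1}g=\ell-t_j$. Since $0\le T-t_j\le(T/\ell)(\ell-t_j)$, relations (13) and (16) yield $\theta\le T/\ell$. By the Cauchy–Schwarz inequality, $E\ge a^2/\ell\ge\theta a^2/T$. As $a\le T$,

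$$2a-E\le2a-\theta a^2/T\le(2-\theta)T,$$

and (12) proves the bound.

For sharpness, take a unit vector $w=(c,s)^T$ with $\theta<c<1$ and $s>0$. Let $b=(c-\theta)/s$ and

$$B=\begin{pmatrix}1&-b\\-b&bc/s\end{pmatrix},\qquad g=-\begin{pmatrix}1\\0\end{pmatrix},\qquad\Delta=1.$$

Then $\det B=b\theta/s>0$ and $Bw=-\theta g$, so $\|B^{-1}g\|=1/\theta$. We have $x^*=-g$, $\mathrm{Pred}(x^*)=1/2$ and $\mathrm{Pred}(w)=c(2-\theta)/2$. Now let $c\to1$. □

## 4. The worst case for a given condition number

Fix $\kappa>1$ and put $\omega=\kappa/(\kappa-1)^2$. The function in (6) can be written as

$$\psi(r)=\sqrt{1-\omega(1-r)^2/r},\qquad1/\kappa\le r\le\kappa. \tag{17}$$

Taking $r=1$ shows that $C(\kappa)\ge1$. The next lemma is an inequality of Kantorovich–Wielandt type.

**Lemma 4.** *If the eigenvalues of $B$ lie in $[1,\kappa]$, then all unit vectors $u,v$ satisfy*

$$2u^Tv-\frac{v^TBv}{u^TBu}\le C(\kappa). \tag{18}$$

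*For $B=\mathrm{diag}(1,\kappa)$, equality holds for some $u,v$.*

*Proof.* Let $U=u^TBu$, $V=v^TBv$ and $r=V/U\in[1/\kappa,\kappa]$. We apply the Cauchy–Schwarz inequality first to the forms $B-I$ and $\kappa I-B$, and then in $\mathbb R^2$:

$$\begin{aligned}(\kappa-1)u^Tv&\le\sqrt{(U-1)(V-1)}+\sqrt{(\kappa-V)(\kappa-U)}\\&\le\sqrt{r(U-1)+\kappa-V}\ \sqrt{(V-1)/r+\kappa-U}\\&=\sqrt{(\kappa-r)(\kappa-1/r)}.\end{aligned}$$

So the left side of (18) is at most $2\psi(r)-r$. This is at most $C(\kappa)$ if $r\le1$, and less than $1$ if $r>1$.

For equality, let $r$ attain the maximum in (6). Put $V=\kappa(1+r)/(\kappa+1)$ and $U=V/r$. Both numbers lie in $[1,\kappa]$. The unit vectors

$$u=\frac{(\sqrt{\kappa-U},\sqrt{U-1})^T}{\sqrt{\kappa-1}},\qquad v=\frac{(\sqrt{\kappa-V},\sqrt{V-1})^T}{\sqrt{\kappa-1}}$$

have Rayleigh quotients $U$ and $V$. Also

$$(U-1)(V-1)=\frac{(\kappa-r)(\kappa-1/r)}{(\kappa+1)^2}=\frac{(\kappa-U)(\kappa-V)}{\kappa^2},$$

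so $u^Tv=\psi(r)$. □

**Lemma 5.** *For every $\lambda\ge0$,*

$$\frac{\kappa(1+2\lambda)}{(\kappa+\lambda)(1+\lambda)}\ \le\ C(\kappa)\ \le\ \frac{2}{1+(\kappa-1+1/\kappa)^{-1/2}}. \tag{19}$$

*Proof.* Let $\nu=1+2\lambda$, $w=\sqrt{2\kappa-1}$ and $z=(w-1)/(w+1)\in(0,1)$. The left side of (19) equals

$$\frac{4\kappa\nu}{(\nu+w^2)(\nu+1)}\le\frac{4\kappa}{(1+w)^2}=1+z^2.$$

Since $\kappa=(1+z^2)/(1-z)^2$, the number $r=(1-z^2)/(1+z^2)$ lies in $[1/\kappa,1]$. It satisfies

$$\psi(r)^2=1-\frac{z^2(1-z)}{1+z},\qquad1+z^2+r=2-z^2r.$$

We have $r\ge1-z$ and $4-z^2r\ge4-z\ge4/(1+z)$. Therefore

$$(2-z^2r)^2=4-z^2r(4-z^2r)\le4\psi(r)^2.$$

This gives $1+z^2\le2\psi(r)-r\le C(\kappa)$, which is the first inequality.

For the second, (17) and $2\sqrt{1-s}\le2-s$ show that every $r\in[1/\kappa,1]$ satisfies

$$2\psi(r)-r\le2+2\omega-(1+\omega)r-\frac\omega r\le2+2\omega-2\sqrt{\omega(1+\omega)}=\frac2{1+\sqrt{\omega/(1+\omega)}}.$$

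Finally, $(1+\omega)/\omega=\kappa-1+1/\kappa$. □

**Theorem 1.** *Let $\kappa>1$, $g\ne0$ and $\Delta>0$, and let $B$ be positive definite with condition number at most $\kappa$. Then (7) holds. In every dimension $n\ge2$ there is such a problem with $K\ge1$ and $\mathrm{Pred}(d^*)=C(\kappa)\,\mathrm{Pred}(x^*)$. In particular, $\rho_1(\kappa)=1/C(\kappa)$.*

*Proof.* The second inequality of (7) is contained in Lemma 5. For the first, we may assume that the run is truncated, since otherwise $x^*=d^*$. Multiplying $(g,B)$ or $(g,\Delta)$ by a positive number changes neither $K$ nor the ratio of reductions. So we may assume that the eigenvalues of $B$ lie in $[1,\kappa]$ and that $\Delta=1$. Then $x^*$ and $d^*$ are unit vectors.

*Case 1: $K=0$ or $\lambda m_0a\ge1-a/T$.* Keeping only the term $i=0$ of $Z_j$ in (14), we obtain

$$y_j\ge a-t_j+\lambda m_0a\,t_j\ge\frac aT(T-t_j)\qquad(0\le j\le K).$$

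For $j=0$ this is an equality, so it also holds when $K=0$. By (13),

$$x^{*T}d^*=\sum_{j\le K}m_j(T-t_j)y_j\ge a/T.$$

Using Lemma 4, $0<X\le T$ and $C(\kappa)\ge1$, we find

$$\begin{aligned}2a-E&\le X\big(2x^{*T}d^*-E/X\big)+2(T-X)\,x^{*T}d^*\\&\le C(\kappa)X+2(T-X)\ \le\ C(\kappa)(2T-X).\end{aligned}$$

*Case 2: $K\ge1$ and $\lambda m_0a<1-a/T$.* Now $T\ge t_1=\alpha_0/m_0$ and $\alpha_0\ge1/\kappa$, so $m_0\ge1/(\kappa T)$. Hence $a\le T\kappa/(\kappa+\lambda)$. Since $a=E+\lambda$ and $E\ge1$, Lemma 5 gives

$$2a-E=a\,\frac{E+2\lambda}{E+\lambda}\le T\,\frac{\kappa(1+2\lambda)}{(\kappa+\lambda)(1+\lambda)}\le C(\kappa)T\le C(\kappa)(2T-X).$$

In both cases, (12) and (15) prove (7).

For equality, take $B=\mathrm{diag}(1,\kappa)$ and the vectors $u,v$ that give equality in Lemma 4. Let $U=u^TBu$, $g=-Uu$ and $\Delta=1$. Then $x^*=x_1=u$ and $\mathrm{Pred}(x^*)=U/2$, while $\mathrm{Pred}(v)=C(\kappa)U/2$. For $n>2$, extend $g$ by zeros and $B$ by an identity block. □

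## 5. The worst case after $k$ full steps

We use the notation (8). Since $\max\{1,1/u\}\le\coth u\le1+1/u$ for $u>0$, we have $G\ge1$, and hence $G\ge(G+1)/2\ge2k^2/\Lambda$. Thus, for $\Lambda\ge4$,

$$1\le G\le2k+\frac{4k^2}\Lambda,\qquad\frac{e^{-2\Lambda}}{\sqrt\Lambda}\le\varepsilon\le\sqrt3\,e^{-2\Lambda}. \tag{20}$$

In particular $\varepsilon\to0$ as $\Lambda\to\infty$, uniformly in $k$. For $s\in[0,1]$ define the increasing functions

$$q(s)=\sqrt{s(2-s)},\qquad\xi(s)=\sqrt{s/(2-s)}.$$

The hyperbolic cotangent in (8) comes from the following identity.

**Lemma 6.** *For $0<s<s'\le1$,*

$$\frac{(q(s)+q(s'))^2}{s'-s}=2\coth\Big(\frac12\log\frac{\xi(s')}{\xi(s)}\Big)-(s'-s). \tag{21}$$

*Proof.* Write $\xi=\xi(s)$, $\xi'=\xi(s')$ and $D=(1+\xi^2)(1+\xi'^2)$. From $s=2\xi^2/(1+\xi^2)$ and $q(s)=2\xi/(1+\xi^2)$ we get

$$q(s)+q(s')=\frac{2(\xi+\xi')(1+\xi\xi')}D,\qquad s'-s=\frac{2(\xi+\xi')(\xi'-\xi)}D.$$

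The squares of these two numbers add up to $4(\xi+\xi')^2/D$. Dividing this sum by $s'-s$ gives $2(\xi'+\xi)/(\xi'-\xi)$, which is the first term on the right of (21). □

**Lemma 7.** *Let $B$ be positive definite with largest eigenvalue $L$, and suppose that the run is truncated. For all real $h_0,\dots,h_K$,*

$$\sum_{j<K}\frac{(h_j+h_{j+1})^2}{t_{j+1}-t_j}\le L\sum_{j\le K}m_jh_j^2. \tag{22}$$

*Proof.* Let $v=\sum_{j\le K}(-1)^jm_jh_jg_j$. The vectors $\alpha_jp_j$, $j<K$, are orthogonal in the inner product defined by $B$, with squared norms $t_{j+1}-t_j$. Also

$$(\alpha_jp_j)^TBv=(g_{j+1}-g_j)^Tv=\pm(h_j+h_{j+1}).$$

By Bessel's inequality in this inner product, the left side of (22) is at most $v^TBv\le L\|v\|^2$. □

We now prove the two halves of (9).

**Lemma 8.** *As $\Lambda\to\infty$, uniformly in $k\ge1$, we have $\rho_k(\kappa)\ge\frac12+(\frac12-o(1))\varepsilon$.*

*Proof.* Consider any sequence of pairs $(k,\kappa)$ with $\Lambda\to\infty$, and for each pair a problem admitted in the definition of $\rho_k(\kappa)$. It suffices to prove the asserted bound for the ratio of reductions along a subsequence. We may therefore assume that either $k$ is constant or $k\to\infty$. We may also assume that all runs are truncated, since otherwise the ratio is $1$.

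Scale each problem so that $\Delta=T=1$, and let $L$ be the largest eigenvalue of $B$. Put

$$c=2(1-a)\ge0,\qquad\delta=c+E.$$

By (12) and (15), the ratio of reductions is at least $1/(2-\delta)\ge1/2+\delta/4$. We must show that $\delta\ge(2-o(1))\varepsilon$, so we may assume that $\delta\le2\varepsilon$.

Since $\|d^*\|=1$, we have $L\le\kappa E$. Consequently

$$L\varepsilon\le2G,\qquad\delta^2\ge4cE\ge4cL/\kappa. \tag{23}$$

It is thus enough to prove

$$cL\ge(1-o(1))\,G. \tag{24}$$

*A lower bound for $c$.* We have $a-y_j=(g_j-g)^Td^*=x_j^TBd^*$. Lemma 2 and the Cauchy–Schwarz inequality give

$$|t_j-Z_j|=|a-y_j|\le\sqrt{t_jE}\le\sqrt{2\varepsilon t_j}. \tag{25}$$

As $t_j\le1$, it follows that $y_j\to1$ uniformly in $j\le K$. Also $\lambda=a-E\to1$. Let $M=\sum_{j\le K}m_j$. By (13), $M\ge1$, and by (16), $\sum_jm_jy_j^2\le1$. Hence $M\to1$.

By (14), $1-t_j+Z_j=y_j+c/2$. The triangle inequality now gives

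$$\sum_{j\le K}m_j(1-t_j+Z_j)^2\le\big(1+\tfrac c2\sqrt M\big)^2.$$

Subtracting $\sum_jm_j(1-t_j)^2=1$, we obtain

$$\sum_{j\le K}m_jZ_j\big(2(1-t_j)+Z_j\big)\le(1+o(1))\,c. \tag{26}$$

Every term on the left is nonnegative.

Choose $A\to\infty$ so slowly that $A\varepsilon\to0$ and, in the case $k\to\infty$, also $AG/k^2\to0$. This is possible by (20). Let $J$ be the largest index $j\le K$ with $t_j\le A\varepsilon$. Denote by $S_1$ and $S_2$ the parts of the sum in (26) with $j\le J$ and $j>J$, respectively.

*The indices $j>J$.* Here (25) gives $Z_j\ge(1-\sqrt{2/A})\,t_j$. Thus

$$S_2\ge(1-o(1))\sum_{j>J}m_jq(t_j)^2. \tag{27}$$

If $J<K$, apply (22) with $h_j=0$ for $j\le J$ and $h_j=q(t_j)$ for $j>J$. The term $j=J$ on its left side is at least $2-t_{J+1}$, and the later terms are given by (21). Summing and using $t_K\le1$, we get

$$LS_2\ge(1-o(1))\Big[1+2\sum_{j=J+1}^{K-1}\coth\Big(\frac12\log\frac{\xi(t_{j+1})}{\xi(t_j)}\Big)\Big]\qquad\text{if }J<K. \tag{28}$$

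*The indices $j\le J$.* For $j>J$ we have $q(t_j)^2\ge t_j>A\varepsilon$. Since $c\le2\varepsilon$, (26) and (27) imply $\sum_{j>J}m_j=O(1/A)$. Therefore $M'=\sum_{j\le J}m_j\to1$.

For $l<J$ put $U_l=\sum_{i\le l}m_i$ and $V_l=M'-U_l$. In (22), take $h_l=1/m_l$, $h_{l+1}=1/m_{l+1}$ and all other entries zero. Keeping only the term $j=l$ on the left gives

$$L(t_{l+1}-t_l)\ge\frac1{m_l}+\frac1{m_{l+1}}\ge\frac1{U_l}+\frac1{V_l}=\frac{M'}{U_lV_l}.$$

Uniformly for $j\le J$, we have $\lambda y_j\to1$ and $t_j\to0$. The formula for $Z_j$ in (14) therefore yields

$$\begin{aligned}LS_1&\ge(2-o(1))\,L\sum_{i<j\le J}m_im_j(t_j-t_i)\\&=(2-o(1))\,L\sum_{l<J}(t_{l+1}-t_l)U_lV_l\ \ge\ (2-o(1))\,J.\end{aligned} \tag{29}$$

*Conclusion for constant $k$.* Since $\coth u\ge1$, relations (26), (28) and (29) give $cL\ge(1-o(1))(2K-1)$. If $J=K$, this follows from (26) and (29) alone. As $K\ge k$ and $G\to2k-1$, (24) holds.

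*Conclusion for $k\to\infty$.* The Cauchy–Schwarz inequality, (22) with all $h_j=1$, and (23) give

$$J^2\le t_J\sum_{l<J}\frac1{t_{l+1}-t_l}\le\frac{A\varepsilon LM}4\le\frac{AGM}2=o(k^2).$$

Hence $k'=k-J-1$ satisfies $k'/k\to1$. We have $\xi(t_k)\le1$ and, once $A\ge2$, $\xi(t_{J+1})^2\ge t_{J+1}/2\ge\varepsilon$. By (20),

$$\log\frac{\xi(t_k)}{\xi(t_{J+1})}\le\frac12\log\frac1\varepsilon\le\Lambda+\frac14\log\Lambda.$$

Keep the $k'$ terms $j=J+1,\dots,k-1$ in (28). Since $\coth$ is convex and decreasing on $(0,\infty)$,

$$LS_2\ge(1-o(1))\,2k'\coth\frac{\Lambda+\frac14\log\Lambda}{2k'}\ge(1-o(1))\,2k\coth\frac\Lambda{2k}.$$

The last step uses $\coth(ru)\ge r^{-1}\coth u$ for $r\ge1$, which holds because $u\coth u$ is increasing. Together with (26), this proves (24). □

**Lemma 9.** *As $\Lambda\to\infty$, uniformly in $k\ge1$, we have $\rho_k(\kappa)\le\frac12+(\frac12+o(1))\varepsilon$. Problems of dimension $k+1$ suffice for this bound.*

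*Proof.* Let $\Lambda$ be large. Define $0<s_0<\dots<s_k=1$ by $\xi(s_j)=e^{-\Lambda(k-j)/k}$. Put $q_j=q(s_j)$ for $j\le k$, $q_{k+1}=0$, and

$$\sigma_j=s_{j+1}-s_j\quad(j<k),\qquad\sigma_k=1/\varepsilon-1,\qquad L=\kappa\varepsilon=G/\varepsilon.$$

Define positive weights by

$$w_j=\frac1{Lq_j}\Big(\frac{q_{j-1}+q_j}{\sigma_{j-1}}+\frac{q_j+q_{j+1}}{\sigma_j}\Big),\qquad0\le j\le k,$$

where the first fraction in the parentheses is omitted for $j=0$.

Let $v_0,\dots,v_k$ be real and $v_{k+1}=0$. For $j<k$, the Cauchy–Schwarz inequality gives

$$(v_j-v_{j+1})^2\le(q_j+q_{j+1})\big(v_j^2/q_j+v_{j+1}^2/q_{j+1}\big).$$

It follows that

$$F(v):=\sum_{j=0}^k\frac{(v_j-v_{j+1})^2}{\sigma_j}\le L\sum_{j=0}^kw_jv_j^2. \tag{30}$$

By (21),

$$W:=\sum_{j=0}^kw_jq_j^2=\frac1L\sum_{j=0}^k\frac{(q_j+q_{j+1})^2}{\sigma_j}=\frac{G+s_0+1/\sigma_k}L=(1+o(1))\,\varepsilon. \tag{31}$$

Since $q_0^2=(4+o(1))e^{-2\Lambda}$, (20) shows that $\sum_jw_j\le W/q_0^2<1$ for large $\Lambda$. Put $\mu_j=w_j$ for $j\ge1$, and choose $\mu_0\ge w_0$ so that $\sum_j\mu_j=1$.

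Write each $d\in\mathbb R^{k+1}$ as $d=(\sqrt{\mu_j}\,v_j)_{j=0}^k$, and define $B$ and $g$ by

$$d^TBd=F(v),\qquad g^Td=-v_0.$$

By (30), the eigenvalues of $B$ are at most $L$. The Cauchy–Schwarz inequality gives $v_j^2\le F(v)\sum_i\sigma_i\le F(v)/\varepsilon$ for every $j$. Hence $\|d\|^2\le F(v)/\varepsilon$, and the eigenvalues are at least $\varepsilon$. The condition number is therefore at most $L/\varepsilon=\kappa$.

The matrix $B$ is irreducible and tridiagonal, and $g$ is a multiple of the first coordinate vector. So the CG iterate $x_k$ minimizes $\phi$ subject to $v_k=0$. Since

$$\phi(d)=\sum_{j=0}^k\Big[\frac{(v_j-v_{j+1})^2}{2\sigma_j}-(v_j-v_{j+1})\Big],$$

this minimizer is given by $v_j=1-s_j$. Choose $\Delta=\|x_k\|$. The norm increases strictly along the CG path, so $K=k$, $x^*=x_k$ and $2\,\mathrm{Pred}(x^*)=T=1-s_0$. From $(1-s_j)^2=1-q_j^2$ we get

$$\Delta^2=T^2-\sum_{j\ge1}w_j(q_j^2-q_0^2)\in[T^2-W,\ T^2].$$

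The vector with $v_0=\dots=v_k=\Delta$ is feasible, and twice its reduction is $2\Delta-\Delta^2/\sigma_k$. Since $T\to1$, (31) gives

$$\frac{\mathrm{Pred}(d^*)}{\mathrm{Pred}(x^*)}\ge2\sqrt{1-W/T^2}-\frac1{\sigma_k}=2-(2+o(1))\,\varepsilon.$$

All error terms are uniform in $k$. Taking reciprocals proves the lemma. □

**Theorem 2.** *Let $\rho_k(\kappa)$ be the worst-case ratio $\mathrm{Pred}(x^*)/\mathrm{Pred}(d^*)$ over positive definite problems with condition number at most $\kappa$ on which Algorithm 1 takes at least $k$ full steps. Then (9) holds as $\kappa/k^2\to\infty$, uniformly in $k\ge1$. Moreover, along any sequence of pairs $(k,\kappa)$ with $k\ge1$ and $\kappa>1$, we have $\rho_k(\kappa)\to1/2$ if and only if $k/\sqrt\kappa\to0$.*

*Proof.* Lemmas 8 and 9 give (9). If $k/\sqrt\kappa\to0$, then $\varepsilon\to0$ by (20), so $\rho_k(\kappa)\to1/2$.

Otherwise $\kappa\le Qk^2$ along a subsequence, for a constant $Q$ that we may take as large as we wish. The function $\rho_k$ is nonincreasing. For large $Q$, (9) and (20) give, along this subsequence,

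$$\rho_k(\kappa)\ge\rho_k(Qk^2)\ge\frac12+\frac1{2\sqrt{Q\log Q}}.$$

So $\rho_k(\kappa)$ does not tend to $1/2$. □

Thus a guarantee that exceeds one half by a fixed margin on ill-conditioned problems, based only on $\kappa$ and the step count, requires a number of full steps of order $\sqrt\kappa$.

If a residual test stops the iteration at an interior point $x_i\ne0$, the bounds apply to the ball of radius $\|x_i\|$. If a positive definite preconditioner is used and the trust region is measured in its norm, a change of variables shows that the theorems hold with $\kappa$ equal to the condition number of the preconditioned matrix.
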